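\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Hcal}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Online Inverse Optimization with Arbitrary Agents:\\ Logarithmic Regret, Efficient Algorithm, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online inverse linear optimization, a learner recommends actions from changing feasible sets and competes with an agent under a linear objective that it never observes.
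The known fast rates require a nearly optimal agent: the regret grows as the square root of the agent's cumulative suboptimality, and $\Omega(\sqrt T)$ is unavoidable over $T$ rounds.
We show that this barrier disappears if objective values are compared by their ratio, or through a strongly concave utility, and the learner may mix actions.
For nonnegative objectives in $\R^n$ with condition number $\kappa$, the minimax log-ratio regret is $\Theta(n\ln(2+\Gamma_T/n)+n\ln\ln\kappa)$, where $\Gamma_T\le T$ is the agent's cumulative relative suboptimality.
The regret is thus logarithmic against \emph{every} agent, with no bound on the feasible sets.
Our method contains Cover's universal portfolio as a special case and extends to nonlinear objectives.
It also bounds the usual additive regret in terms of the \emph{variance} of the agent's suboptimality, in place of its sum.
Under the standard Euclidean normalization, we give a polynomial-time algorithm whose regret is logarithmic in the suboptimality, simultaneously for all strongly concave utilities analytic on the closed unit disc.
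Finally, assuming local pseudorandom generators, we prove that no polynomial-time learner has log-ratio regret $\mathrm{poly}(n)T^{1-\varepsilon}$ in the nonnegative setting, even for $\kappa=2$.
This separates inverse optimization from portfolio selection.
\end{abstract}

\section{Introduction}
It is often easier to watch someone make decisions than to ask what they are optimizing.
Inverse optimization turns such observations into a model that can make new decisions~\cite{chan}.
The people and systems being watched are seldom exact optimizers, so the usefulness of the approach depends on how well it tolerates their errors.

We consider the online problem of B\"armann et al.~\cite{barmann}.
In round $t$, a \emph{learner} recommends $\hat x_t$ from a feasible set $X_t\subseteq\R^n$ and then sees the action $x_t\in X_t$ of an \emph{agent}.
For an unknown objective vector $c$, the \emph{additive regret} is $\sum_t\ip{c,x_t-\hat x_t}$.
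For optimal agents, the original $O(\sqrt T)$ bound was improved to $O(n^4\ln T)$~\cite{besbes}, to $O(n\ln T)$~\cite{gollapudi,stbo}, to $O(n)$~\cite{dewa,cai}, and to the optimal $O(\sqrt n)$~\cite{sakaueB,gupta}.

These rates do not survive persistent errors.
Sakaue, Tsuchiya, Bao, and Oki~\cite{stbo} proved a bound of $O(n\ln T+\sqrt{\Delta_Tn\ln T})$, where $\Delta_T$ is the agent's cumulative suboptimality, and Sakaue~\cite{sakaueC} improved it to $O(\sqrt n+n^{1/4}\sqrt{\Delta_T})$.
An agent who loses one percent in each round therefore brings the guarantee back to order $\sqrt T$.
For general agents this order is necessary (Remark~\ref{rem:euclid}).

Adding up differences of objective values is, however, only one way to keep score.
An agent who maximizes $\ip{c,x}$ also maximizes $U(\ip{c,x})$ for every increasing $U$, and the observations cannot tell these scales apart.
A concave $U$ expresses aversion to uneven outcomes.
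The choice $U=\ln$ is particularly natural: it measures the geometric mean of approximation ratios and does not depend on the units of $c$ or $X_t$.
It is also the scale used in online portfolio selection.
There, the online Newton step (ONS)~\cite{hak} is fast but pays for large gradients, whereas the universal portfolio~\cite{cover,co} does not.
Sakaue et al.~\cite[Section~6]{stbo} asked whether a similar relationship exists in inverse optimization, and how to handle nonlinear objectives.
We pursue both questions by asking: is logarithmic regret possible on a concave scale, with no assumption on the agent?

\begin{table}[t]
\centering\small
\caption{Regret against suboptimal agents. The settings and the quantities $\Delta_T$, $\Gamma_T$, and $\Var_T\le2\Delta_T$ are defined in Section~\ref{sec:prelim}. The last two rows use a different measure from the first three.}
\label{tab}
\medskip
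\begin{tabular}{lllll}
\toprule
 & Setting & Scale & Regret & Polynomial time\\
\midrule
\cite{stbo} & Euclidean & additive & $O(n\ln T+\sqrt{\Delta_Tn\ln T})$ & yes\\
\cite{sakaueC} & Euclidean & additive & $O(\sqrt n+n^{1/4}\sqrt{\Delta_T})$ & yes\\
Cor.~\ref{cor:var} & Euclidean & additive & $O(n\ln T+\sqrt{\Var_Tn\ln T})$ & not claimed\\
Thm.~\ref{thm:ons} & Euclidean & strongly concave & $O(n\ln(2+\Delta_T/n))$ & yes (analytic $U$)\\
Cor.~\ref{cor:nonneg}, Thm.~\ref{thm:lower} & nonnegative & ratio & $\Theta(n\ln(2+\Gamma_T/n)+n\ln\ln\kappa)$ & hard (Thm.~\ref{thm:hard})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
The answer is yes; Table~\ref{tab} summarizes the results.

We first give an analogue of the universal portfolio (Section~\ref{sec:universal}).
For nonnegative objectives, its ratio regret against any agent is $\frac{n-1}{2}\ln T+O(1)$ for fixed $n$ and $\kappa$, which is Cover's rate with the same constant (Theorem~\ref{thm:T}).
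A multiscale version replaces $T$ by the agent's suboptimality, without knowing it, and applies to any finite-dimensional class of nonlinear objectives (Theorem~\ref{thm:main}).
The same method gives a new bound for the original additive regret: an agent whose suboptimality is steady costs only $O(n\ln T)$, however large that suboptimality is (Corollary~\ref{cor:var}).

We then give an analogue of ONS (Section~\ref{sec:ons}).
The weights of the universal method are not log-concave, so the sampling approach used for portfolios~\cite{kv} is unavailable.
Instead, we let the estimated objective vector depend on the action through a kernel, while keeping a single $n\times n$ preconditioner.
Under the Euclidean normalization, this attains $O(n\ln(2+\Delta_T/n))$ regret in polynomial time, without knowing $U$ (Theorem~\ref{thm:ons}).
As with ONS, the constant depends on the size of the derivatives of $U$.

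Finally, we prove two lower bounds (Section~\ref{sec:lower}).
The first shows that both terms of the ratio regret are necessary.
The second shows, under a standard cryptographic assumption, that the universal method has no polynomial-time counterpart, unlike the universal portfolio.

\subsection{Related work}
Joshi et al.~\cite{joshi} learn from demonstrations by reweighting a finite class of rewards, and Dewasurendra~\cite{dewa} removes the dependence on $T$ for infinite classes by combining tests at many scales.
Section~\ref{sec:universal} uses both ideas.
These methods select actions by a weighted vote, and the bound of~\cite{joshi} grows as the square root of the suboptimality.
We maximize a weighted sum of \emph{logarithms} of expected utilities, which removes the second-order error from the update.
The optimality condition of that program is classical in log-optimal investment~\cite{bc} and market equilibrium~\cite{eg}.
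Relative errors have been used as loss functions in offline inverse optimization~\cite{clt}.

Choosing a decision so that a potential cannot increase is the principle of defensive forecasting~\cite{vts}, which also has kernel and randomized forms~\cite{vovk,fh}.
The condition solved in Section~\ref{sec:ons} is an expected variational inequality~\cite{evi}.
That section also builds on the second-order perceptron~\cite{ccg}, brought to inverse optimization in~\cite{sakaueA}, on the self-normalized metric update of Cai et al.~\cite{cai}, and on the kernel representation of analytic link functions~\cite{sss}.
Our information-theoretic lower bound adapts the mutual-information argument of universal coding, and our hardness proof uses the assumption of Daniely and Vardi~\cite{dv}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem setting}
In round $t=1,\dots,T$, a nonempty compact convex set $X_t\subseteq\R^n$ is revealed, the learner recommends $\hat x_t\in X_t$, and the agent reveals $x_t\in X_t$.
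The sets and the agent's actions are arbitrary and may depend on everything that precedes them.
For an objective vector $c$ in a known set $\Theta$ and a function $U$, define
\[
R_T^{c,U}=\sum_{t=1}^T\bigl(U(\ip{c,x_t})-U(\ip{c,\hat x_t})\bigr).
\]
We write $R_T^c$ for the additive regret, $U(z)=z$, and call $R_T^{c,\ln}$ the \emph{ratio regret}.
Our learners are deterministic, and their guarantees hold for all $c\in\Theta$ at once.

\begin{remark}
As in~\cite{besbes,gollapudi}, the learner sees $X_t$ before acting and need not commit to one estimate of $c$.
Our proofs use convexity.
A non-convex set is to be replaced by its convex hull, in which case $\ip{c,\hat x_t}$ is the expected value of a lottery over feasible actions.
\end{remark}

\subsection{Normalizations and suboptimality}
In the \emph{Euclidean setting}, $\Theta$ is the unit Euclidean ball and every $X_t$ lies in that ball. Let
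\[
\ell_t(c)=\max_{x\in X_t}\ip{c,x-x_t}\in[0,2],\qquad
\Delta_T=\sum_{t=1}^T\ell_t(c),\qquad
\Var_T=\sum_{t=1}^T\Bigl(\ell_t(c)-\frac{\Delta_T}{T}\Bigr)^2 .
\]

In the \emph{nonnegative setting}, $X_t\subseteq\R^n_{\ge0}$, $x_t\neq0$, and $\Theta=\Theta_\kappa=\{c\in\R^n_{>0}:\max_ic_i\le\kappa\min_ic_i\}$.
The sizes of the sets $X_t$ are unrestricted. Let
\[
\rho_{t,c}(x)=\frac{\ip{c,x}}{\max_{x'\in X_t}\ip{c,x'}}\in[0,1],\qquad
\Gamma_T=\sum_{t=1}^T\bigl(1-\rho_{t,c}(x_t)\bigr)\le T .
\]
The quantities $\Delta_T$, $\Var_T$, and $\Gamma_T$ always refer to the vector $c$ whose regret is being bounded.

\subsection{Log-optimal lotteries}
A \emph{lottery} is a probability measure $p$ on $X_t$, and $\E_pf$ is the mean of $f$ under $p$.
Let $\Ucal$ be a countable family of \emph{utilities}, with prior weights $\pi(u)>0$ of total mass at most one.
At the start of round $t$, each $u\in\Ucal$ specifies a continuous function $u_t\colon X_t\to[0,2]$.
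We require that $u_t(x_t)>0$ and that some lottery $p$ satisfies $\inf_u\E_pu_t>0$.
The \emph{universal method} chooses
\begin{equation}\label{eq:universal}
p_t\in\operatorname*{arg\,max}_p\sum_{u\in\Ucal}w_t(u)\ln\E_pu_t,
\qquad\text{where}\qquad
w_t(u)=\pi(u)\prod_{s<t}\frac{u_s(x_s)}{\E_{p_s}u_s},
\end{equation}
and recommends the mean $\hat x_t$ of $p_t$.

\begin{lemma}\label{lem:kelly}
The maximizer in \eqref{eq:universal} exists, and for every $u\in\Ucal$ and every $T$,
\[
\sum_{t=1}^T\bigl(\ln u_t(x_t)-\ln\E_{p_t}u_t\bigr)\le\ln\frac1{\pi(u)}.
\]
\end{lemma}
\begin{proof}
We show by induction that $\sum_uw_t(u)\le1$; the claim then follows from $w_{T+1}(u)\le1$.
Up to a constant, the objective is a sum of the nonpositive upper semicontinuous functions $p\mapsto w_t(u)\ln(\E_pu_t/2)$.
It is thus upper semicontinuous on the weakly compact set of lotteries, and it is finite somewhere.
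Hence $p_t$ exists and $\E_{p_t}u_t>0$ for all $u$.

Put $a(u)=u_t(x_t)/\E_{p_t}u_t$.
Moving a fraction $\lambda\in(0,1/2]$ of $p_t$ to the point $x_t$ cannot increase the objective, so $\sum_uw_t(u)\lambda^{-1}\ln(1+\lambda(a(u)-1))\le0$.
Each term is at least $-2w_t(u)$.
Letting $\lambda\to0$, Fatou's lemma gives $\sum_uw_t(u)a(u)\le\sum_uw_t(u)$.
\end{proof}

\section{A universal logarithmic-regret method}\label{sec:universal}
We begin with a bound in terms of $T$, whose leading constant is sharp.

\begin{theorem}\label{thm:T}
In the nonnegative setting, given $T$ and $\kappa$, the universal method can guarantee
\[
R_T^{c,\ln}\le(n-1)\ln\Bigl(3+2\sqrt{T/n}\,\ln\kappa\Bigr)+\frac n8\qquad\text{for all }c\in\Theta_\kappa .
\]
\end{theorem}
\begin{proof}
Let $\sigma=\sqrt{n/T}$.
Let $\mathcal G$ consist of the vectors $c'$ with $c'_n=1$, $\ln c'_i\in\sigma\mathbb Z$, and $|\ln c'_i|<\ln\kappa+\sigma$.
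Then $|\mathcal G|\le(3+2\sigma^{-1}\ln\kappa)^{n-1}$.
With the utilities $\rho_{t,c'}$ and the uniform prior, Lemma~\ref{lem:kelly} gives $R_T^{c',\ln}\le\ln|\mathcal G|$ for all $c'\in\mathcal G$.

Given $c\in\Theta_\kappa$, scale it so that $c_n=1$, and round each $\ln c_i$ to a neighboring grid point at random without bias.
This gives $c'\in\mathcal G$ with $c'_i=c_ie^{z_i}$, where $z_i$ has mean zero and ranges over an interval of length $\sigma$.
The function $z\mapsto\ln\sum_ic_ie^{z_i}x_{t,i}$ is convex, so $\E\ln\ip{c',x_t}\ge\ln\ip{c,x_t}$.
Jensen's inequality and Hoeffding's lemma give $\E\ln\ip{c',\hat x_t}\le\ln\ip{\E c',\hat x_t}\le\ln\ip{c,\hat x_t}+\sigma^2/8$.
Therefore $R_T^{c,\ln}\le\E R_T^{c',\ln}+T\sigma^2/8$.
\end{proof}

\begin{remark}[The universal portfolio as a special case]
Take a prior on positive vectors $c$ in the simplex, and let $b_t$ be their mean under the normalized weights $w_t$.
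Given nonzero price relatives $r_t\in\R^n_{\ge0}$, set $X_t=\{x\ge0:\ip{b_t,x}=1\}$ and $x_t=r_t/\ip{b_t,r_t}$.
By Jensen's inequality, the all-ones vector is a maximizer in \eqref{eq:universal}.
With this choice, $w_t(c)$ is proportional to $\pi(c)\prod_{s<t}\ip{c,r_s}$.
So $b_t$ is Cover's portfolio for the prior $\pi$, and $R_T^{c,\ln}=\sum_t\ln(\ip{c,r_t}/\ip{b_t,r_t})$ is its regret.
\end{remark}

\subsection{Logarithmic dependence on suboptimality}
We now remove $T$ from the bound.
Linearity plays no role here, so we allow general objectives.
Let $\Theta$ be any set.
In round $t$, each $c\in\Theta$ defines a known continuous objective $v_{t,c}\colon X_t\to[0,\infty)$ with $v_{t,c}(x_t)>0$.
Put $\rho_{t,c}=v_{t,c}/\max_{X_t}v_{t,c}$ and define $\Gamma_T$ as before.

\begin{assumption}\label{ass:cover}
There is a pseudometric $d$ on $\Theta$ with $\rho_{t,c'}\le e^{d(c,c')}\rho_{t,c}$ for all $t,c,c'$.
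For some $\Lambda\ge2$ and every $r\in(0,1]$, the space $(\Theta,d)$ has an $r$-net $\Ncal(r)$ of size at most $(\Lambda/r)^n$.
\end{assumption}

Since the ratios lie in $[0,1]$, the assumption also gives $|\rho_{t,c}-\rho_{t,c'}|\le d(c,c')$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:cover}, there is a family of utilities for which the universal method satisfies, for all $c\in\Theta$ and all $T$,
\[
\sum_{t=1}^T\ln\frac{v_{t,c}(x_t)}{\E_{p_t}v_{t,c}}=O\Bigl(n\ln\Bigl(2+\frac{\Gamma_T}{n}\Bigr)+n\ln\Lambda\Bigr).
\]
\end{theorem}

Rounding $c$ to a net ordinarily costs something in every round.
To avoid this, we flatten the utility on nearly optimal actions, so that rounding affects only suboptimal ones.
A second group of utilities recovers the small differences that the flattening discards.

\begin{proof}
For $\varepsilon\in\{2^{-4},2^{-5},\dots\}$ and integers $k\ge0$, let $s_k=\varepsilon(1-\varepsilon)^k$, so that $\sum_ks_k=1$ and $s_k-s_{k+1}=\varepsilon s_k$.
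Let $\psi_k$ be the ramp that equals $0$ below $s_{k+1}$, equals $1$ above $s_k$, and is linear in between. Then
\begin{equation}\label{eq:ramps}
\sum_{k\ge0}\varepsilon s_k\psi_k(z)=\min\{z,\varepsilon\}\quad(z\ge0),
\qquad
\psi_k(z)\le\psi_{k+1}(z')\quad\text{if }z'\ge z-\varepsilon s_{k+1}.
\end{equation}
For every $\varepsilon$, the family contains the following utilities:
\begin{align*}
\text{(I)}\quad&u_t=\min\{1,\rho_{t,c'}/(1-\varepsilon)\}, && c'\in\Ncal(\varepsilon^2), && \pi(u)=\varepsilon/|\Ncal(\varepsilon^2)|;\\
\text{(II)}\quad&u_t=1-\varepsilon\psi_{k+1}(1-\rho_{t,c'}), && k\ge0,\ c'\in\Ncal(\varepsilon s_{k+2}), && \pi(u)=\varepsilon s_k/|\Ncal(\varepsilon s_{k+2})|.
\end{align*}
The total prior mass is $1/4$.
The uniform lottery on maximizers of $v_{t,c'}$, $c'\in\Ncal(1)$, gives every utility a mean of at least $1/(e\Lambda^n)$.
Thus Lemma~\ref{lem:kelly} applies.

Fix $c$ and $\varepsilon$. Write $\rho_t=\rho_{t,c}$ and $\E_t=\E_{p_t}$, and set
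\[
m_t=\min\{1-\rho_t,\varepsilon\},\quad S=\sum_tm_t(x_t)\le\Gamma_T,\quad \hat S=\sum_t\E_tm_t,\quad L=(n+1)\Bigl(\ln\frac{\Lambda}{\varepsilon^2}+2\Bigr).
\]

\emph{Small differences.}
For $k\ge0$, take the utility of type (II) with $d(c,c')\le\varepsilon s_{k+2}$.
By \eqref{eq:ramps},
$\psi_k(1-\rho_t)\le\psi_{k+1}(1-\rho_{t,c'})\le\psi_{k+2}(1-\rho_t)$.
For $z\in[0,1]$ we have $\varepsilon z\le-\ln(1-\varepsilon z)\le\varepsilon z/(1-\varepsilon)$, so Lemma~\ref{lem:kelly} yields
\[
\varepsilon\sum_t\E_t\psi_k(1-\rho_t)\le\frac{\varepsilon}{1-\varepsilon}\sum_t\psi_{k+2}(1-\rho_t(x_t))+(n+1)\ln\frac{\Lambda}{\varepsilon s_{k+2}}.
\]
Multiply by $s_k=s_{k+2}/(1-\varepsilon)^2$ and sum over $k$.
As $\sum_kks_k=(1-\varepsilon)/\varepsilon$, we have $\sum_ks_k(k+2)\ln\frac1{1-\varepsilon}\le2$, so the last terms add up to at most $L$.
By \eqref{eq:ramps},
\begin{equation}\label{eq:small}
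\hat S\le(1-\varepsilon)^{-3}S+L\le(1+4\varepsilon)S+L .
\end{equation}

\emph{Large differences.}
Let $\bar u_t=\min\{1,\rho_t/(1-\varepsilon)\}$, so that $\rho_t=\bar u_t(1-m_t)$.
Both factors are nondecreasing functions of $\rho_t$.
Chebyshev's association inequality gives $\E_t\rho_t\ge(\E_t\bar u_t)(1-\E_tm_t)$, and hence
\begin{equation}\label{eq:split}
\ln\frac{\rho_t(x_t)}{\E_t\rho_t}\le\ln\frac{\bar u_t(x_t)}{\E_t\bar u_t}-m_t(x_t)+(1+2\varepsilon)\E_tm_t .
\end{equation}
Take the utility $u$ of type (I) with $d(c,c')\le\varepsilon^2$; it has $\ln(1/\pi(u))\le L$.
Let $J_t$ be the indicator of $1-\rho_t>\varepsilon/2$, so $J_t\le2m_t/\varepsilon$.
Where $J_t=0$ we have $u_t=\bar u_t=1$, and elsewhere the two are within a factor $e^{\varepsilon^2}\le1+2\varepsilon^2$.
Therefore $\ln\bar u_t(x_t)\le\ln u_t(x_t)+2\varepsilon m_t(x_t)$.
Since $J_t$ is nonincreasing in $\rho_t$, association also gives
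\[
\E_tu_t\le\E_t\bar u_t+2\varepsilon^2\E_t[\bar u_tJ_t]\le(\E_t\bar u_t)(1+4\varepsilon\E_tm_t).
\]
Substitute these two bounds into \eqref{eq:split}, sum over $t$, and use Lemma~\ref{lem:kelly} and \eqref{eq:small}:
\[
\sum_t\ln\frac{\rho_t(x_t)}{\E_t\rho_t}\le L-(1-2\varepsilon)S+(1+6\varepsilon)\hat S\le3L+14\varepsilon\Gamma_T .
\]
This holds for every admissible $\varepsilon$.
Taking the largest one with $\varepsilon\le n/(16n+\Gamma_T)$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:nonneg}
In the nonnegative setting, a learner who knows none of $T$, $\Gamma_T$, and $\kappa$ can guarantee
\[
R_T^{c,\ln}=O\bigl(n\ln(2+\Gamma_T/n)+n\ln(2+\ln\kappa)\bigr)\qquad\text{for all }\kappa\ge1\text{ and }c\in\Theta_\kappa .
\]
\end{corollary}
\begin{proof}
Hilbert's projective metric $d(c,c')=\max_i\ln(c_i/c_i')-\min_i\ln(c_i/c_i')$ satisfies the first part of Assumption~\ref{ass:cover}.
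Normalize $c_n=1$ and partition the range $[-\ln\kappa,\ln\kappa]^{n-1}$ of $(\ln c_i)_{i<n}$ into cubes of side $r/2$.
Each cube has $d$-diameter at most $r$, so we may take $\Lambda=2+4\ln\kappa$.

For unknown $\kappa$, use the union of the families for $\kappa_j=\exp(2^j)$, $j\ge1$, scaling the $j$th prior by $2^{-j}$.
This adds $j\ln2$ to $L$.
Lemma~\ref{lem:kelly} still applies, because the uniform lottery on maximizers of the $n$ coordinates gives every $\rho_{t,c}$ a mean of at least $1/n$.
\end{proof}

Theorem~\ref{thm:main} also covers objectives $f_{t,c}(x)$ that are $G$-Lipschitz in $c$ on the unit ball and for which $e^{\beta f_{t,c}}$ is concave in $x$.
Apply it to $v_{t,c}=e^{\beta f_{t,c}}$, with $d(c,c')=2\beta G\|c-c'\|_2$, and use $\E_{p_t}v_{t,c}\le v_{t,c}(\hat x_t)$.
This gives $\sum_t(f_{t,c}(x_t)-f_{t,c}(\hat x_t))=O(\frac n\beta\ln((2+\beta G)(2+T/n)))$ against any agent.

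\subsection{Consequence for the additive regret}
For the additive regret, it suffices that the agent's suboptimality is steady; it need not be small.

\begin{corollary}\label{cor:var}
In the Euclidean setting, given $T\ge2$, the universal method can guarantee $R_T^c=O(n\ln T+\sqrt{\Var_Tn\ln T})$ for all $c\in\Theta$.
\end{corollary}
\begin{proof}
Use the uniform prior on the utilities
\[
u_t(x)=1+\eta\Bigl(\mu-\max_{x'\in X_t}\ip{c',x'-x}\Bigr)\in[1/2,3/2],
\]
where $c'$ ranges over a $(1/T)$-net of the ball, $\mu\in\{0,1/T,\dots,2\}$, and $\eta=2^{-j}$ with $2\le j\le3+\log_2T$.
The logarithm $L$ of their number is $O(n\ln T)$.
They are affine in $x$, and $a-a^2\le\ln(1+a)\le a$ for $a\ge-1/2$.
Lemma~\ref{lem:kelly} therefore gives $R_T^{c'}\le\eta\sum_t(\ell_t(c')-\mu)^2+L/\eta$.
Choose $c'$ and $\mu$ within $1/T$ of $c$ and $\Delta_T/T$.
Since $\ell_t$ is $2$-Lipschitz, $R_T^c\le2\eta\Var_T+L/\eta+O(1)$.
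As $\Var_T\le4T$, the grid contains an $\eta$ within a factor two of $\min\{1/4,\sqrt{L/\Var_T}\}$.
\end{proof}

Since $\Var_T\le2\Delta_T$, this implies the bound on $R_T^c$ in~\cite[Theorem~4.1]{stbo} in the form shown in Table~\ref{tab}.
For an agent with constant positive suboptimality, it gives $O(n\ln T)$, where the bounds of~\cite{stbo,sakaueC} grow at least as $\sqrt T$.

\section{An efficient method of ONS type}\label{sec:ons}
The universal method maintains exponentially many weights.
We now give a polynomial-time method for the Euclidean setting.
If $-U''\ge\alpha$ on $[-1,1]$, then
\begin{equation}\label{eq:taylor}
U(\ip{c,x_t})-U(\ip{c,x})\le U'(\ip{c,x})\,\ip{c,x_t-x}-\frac\alpha2\ip{c,x_t-x}^2 .
\end{equation}
The obstacle is the factor $U'(\ip{c,x})$, which weights the rounds in a way that depends on the unknown $c$.
We treat it as an arbitrary element of a kernel space.
That space is infinite-dimensional, but the factor multiplies the scalar $\ip{c,x_t-x}$, whose square is supplied by the curvature.
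It will therefore be enough to precondition in $\R^n$.

Let $\Hcal=\bigoplus_{j\ge0}(\R^n)^{\otimes j}$ and $\phi(x)=\bigl(x^{\otimes j}/\sqrt{(j+1)(j+2)}\bigr)_{j\ge0}$, so that $\|\phi(x)\|\le1$ on the unit ball.
Suppose that on $[-1,1]$,
\begin{equation}\label{eq:W}
U'(z)=\sum_{j\ge0}a_jz^j,\qquad W^2=\sum_{j\ge0}(j+1)(j+2)a_j^2<\infty .
\end{equation}
Then $U'(\ip{c,x})=\ip{w,\phi(x)}$ for some $w\in\Hcal$ with $\|w\|\le W$.
Condition \eqref{eq:W} holds whenever $U$ is analytic on a neighborhood of the closed complex unit disc.

The algorithm has one parameter $\theta\in(0,1/32]$.
Put $\tau=\theta/\sqrt n$ and $L=4\ln(1+\theta^{-2})+9$, and write $\|g\|_A=\sqrt{g^\top Ag}$.
Start from $A_1=16nI$ and the zero operator $M_1\colon\R^n\to\Hcal$.
Round $t$ proceeds as follows.
\begin{enumerate}
\item Let $F_t(x)=A_t^{-1}M_t^*\phi(x)$. Find a finitely supported lottery $p_t$ on $X_t$ with
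\begin{equation}\label{eq:evi}
\max_{y\in X_t}\ \E_{x\sim p_t}\ip{F_t(x),y-x}\le\frac1{4t^2},
\end{equation}
and recommend its mean $\hat x_t$.
\item Observe $x_t$. With $g=x_t-x$ and $s=\|g\|_{A_t^{-1}}$, set
\[
M_{t+1}=M_t+\E_{x\sim p_t}\bigl[\phi(x)g^\top\bigr],\qquad
A_{t+1}=A_t+\E_{x\sim p_t}\Bigl[\Bigl(1+\frac\tau s\Bigr)gg^\top\Bigr],
\]
where terms with $g=0$ are zero.
\end{enumerate}
The vector $F_t(x)$ is the objective estimated at the action $x$.
We explain after the analysis why a solution of \eqref{eq:evi} exists and how to find it.

\begin{theorem}\label{thm:ons}
In the Euclidean setting, for every $c\in\Theta$, every $T$, and every $U$ satisfying \eqref{eq:W} and $-U''\ge\alpha>0$ on $[-1,1]$, the algorithm guarantees
\[
R_T^{c,U}\le\frac{2W^2}{\alpha}\,nL+4W\sqrt L\,(2n+\theta\Delta_T).
\]
In particular, if $\Delta_T\le\bar\Delta$ and $\theta=n/(32n+\bar\Delta)$, then $R_T^{c,U}=O\bigl(\frac{W^2}{\alpha}n\ln(2+\bar\Delta/n)\bigr)$.
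The choice $\bar\Delta=2T$ is valid for every agent.
\end{theorem}

Below, $\E_t$ denotes the mean over $x\sim p_t$, and $g$ and $s$ are those of round $t$.
We first bound the total step size independently of $T$.

\begin{lemma}\label{lem:steps}
$\sum_t\E_ts^2\le4n(\ln(1+\theta^{-2})+2)$.
\end{lemma}
\begin{proof}
We have $\|g\|_2\le2$ and $s\le1/2$.
Thus $\tr(A_t^{-1}(A_{t+1}-A_t))=\E_t[s^2+\tau s]\le1$, and so $A_{t+1}\preceq2A_t$.
Fix $\sigma>0$, and let $b=16/\sigma^2$ and $\Psi(A)=\ln\det(I+bA^{-1})\ge0$.
The function $\Psi$ is convex, being the trace of the convex scalar function $\ln(1+b/\lambda)$.
Consequently,
\[
\Psi(A_t)-\Psi(A_{t+1})\ge\E_t\Bigl[\Bigl(1+\frac\tau s\Bigr)g^\top\bigl(A_{t+1}^{-1}-(A_{t+1}+bI)^{-1}\bigr)g\Bigr].
\]
The quadratic form is nonnegative, and if $s\ge\sigma$ it is at least $s^2/2-4/b\ge s^2/4$.
Summing over $t$ gives
\[
\sum_t\E_t\bigl[(s^2+\tau s)\mathbf 1\{s\ge\sigma\}\bigr]\le4\Psi(A_1)=4n\ln\Bigl(1+\frac1{n\sigma^2}\Bigr).
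\]
Average over $\sigma$ uniform in $(0,\tau)$.
The expression inside $\E_t$ becomes $(s^2+\tau s)\min\{s,\tau\}/\tau\ge s^2$.
On the right, $\ln(1+1/(n\sigma^2))\le\ln(1+\theta^{-2})+2\ln(\tau/\sigma)$, and $\ln(\tau/\sigma)$ has mean one.
\end{proof}

\begin{lemma}\label{lem:master}
For $c\in\Theta$, let $V=\sum_t\E_t\ip{c,g}^2$. For every $w\in\Hcal$,
\[
\sum_{t=1}^T\E_t\bigl[\ip{w,\phi(x)}\ip{c,g}\bigr]\le\|w\|\sqrt{nL}\,\bigl(8\sqrt n+2\sqrt V+4\tau\Delta_T\bigr).
\]
\end{lemma}
\begin{proof}
Let $P_t=\|M_tA_t^{-1/2}\|_{\mathrm{HS}}^2$, using the Hilbert--Schmidt norm.
Since $A_{t+1}\succeq A_t$ and $\|\phi(x)\|\le1$,
\[
P_{t+1}\le\|M_{t+1}A_t^{-1/2}\|_{\mathrm{HS}}^2\le P_t+2\E_t\ip{F_t(x),g}+\E_ts^2\le P_t+\frac1{2t^2}+\E_ts^2,
\]
where the last step is \eqref{eq:evi} with $y=x_t$.
Lemma~\ref{lem:steps} gives $P_{T+1}\le nL$.
With $N=\|c\|_{A_{T+1}}$, it follows that
\begin{equation}\label{eq:cs}
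\sum_t\E_t\bigl[\ip{w,\phi(x)}\ip{c,g}\bigr]=\ip{w,M_{T+1}c}\le\|w\|\sqrt{nL}\,N .
\end{equation}

It remains to bound $N$. Let $S=\sum_t\E_t|\ip{c,g}|$.
Since $|\ip{c,g}|\le\|c\|_{A_t}s\le Ns$, the update of $A_t$ gives $N^2\le16n+V+\tau NS$.
Hence $N\le4\sqrt n+\sqrt V+\tau S$.

Next, $\ip{c,g}\ge-\ell_t(c)$, so $S\le\sum_t\E_t\ip{c,g}+2\Delta_T$.
The constant function $1$ is represented by a vector of norm $\sqrt2$, so \eqref{eq:cs} gives $S\le\sqrt{2nL}\,N+2\Delta_T$.
For $\theta\le1/32$ we have $\tau\sqrt{2nL}=\theta\sqrt{2L}\le1/2$.
Thus $N\le4\sqrt n+\sqrt V+N/2+2\tau\Delta_T$, and rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ons}]
Concavity gives $U(\ip{c,\hat x_t})\ge\E_tU(\ip{c,x})$.
By \eqref{eq:taylor} and Lemma~\ref{lem:master},
\[
R_T^{c,U}\le W\sqrt{nL}\,(8\sqrt n+4\tau\Delta_T)+2W\sqrt{nLV}-\frac\alpha2V .
\]
The last two terms sum to at most $2W^2nL/\alpha$.
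For the second claim, use $\theta\Delta_T\le n$ and $\alpha\le|a_1|\le W$.
\end{proof}

For example, $U(z)=\ln(1+\beta z)$ with $0<\beta<1$ gives the ratio regret for the positive objective $1+\beta\ip{c,x}$.
Here $W^2/\alpha\le2/(1-\beta)^3$, so the efficient bound is polynomial in $1/(1-\beta)$.
For the same objectives, Theorem~\ref{thm:main} applies with $\Lambda=O(1/(1-\beta))$ and depends on this quantity only logarithmically.
This mirrors the relation between ONS and the universal portfolio.

The algorithm also competes with nonlinear objectives that depend on several unknown directions.

\begin{corollary}
Let $f(x)=U(\ip{c_1,x},\dots,\ip{c_k,x})$, where $c_i\in\Theta$ and $U$ is $\alpha$-strongly concave on $[-1,1]^k$.
Suppose that each function $x\mapsto\partial_iU(\ip{c_1,x},\dots,\ip{c_k,x})$ equals $\ip{w_i,\phi(x)}$ with $\|w_i\|\le W$; for polynomial $U$, this holds with $W$ depending only on $U$.
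With $\theta=n/(32n+2T)$, for every agent,
\[
\sum_t\bigl(f(x_t)-f(\hat x_t)\bigr)=O\bigl(k(W+W^2/\alpha)\,n\ln(2+T/n)\bigr).
\]
\end{corollary}
\begin{proof}
Strong concavity gives $f(x_t)-f(x)\le\sum_i\bigl(\ip{w_i,\phi(x)}\ip{c_i,g}-\frac\alpha2\ip{c_i,g}^2\bigr)$.
Bound each of the $k$ summands as in the preceding proof, using $\Delta_T\le2T$ for each $c_i$.
\end{proof}

\paragraph{Time complexity.}
We count real arithmetic operations, including logarithms and square roots, and calls to a linear optimization oracle for $X_t$.
The operator $M_t$ need not be formed, since
\[
F_t(x)=A_t^{-1}\sum_{t'<t}\E_{x'\sim p_{t'}}\bigl[K(\ip{x,x'})(x_{t'}-x')\bigr],\qquad K(z)=\frac{z+(1-z)\ln(1-z)}{z^2},
\]
with $K(0)=1/2$ and $K(1)=1$.
The bound $P_t\le nL$ implies $\|F_t(x)\|_2\le\sqrt L/4$.

To solve \eqref{eq:evi}, use the online conditional gradient method~\cite[Chapter~7]{hazan}.
It is deterministic and makes one oracle call per step.
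After $m$ steps, its regret is $O(DGm^{3/4})$ for arbitrary $G$-Lipschitz convex losses on a set of diameter $D$.
Whenever it plays $x^{(j)}\in X_t$, give it the loss $y\mapsto-\ip{F_t(x^{(j)}),y}$.
For the uniform lottery on its iterates, the left side of \eqref{eq:evi} is exactly the average regret, so $m=O(L^2t^8)$ steps suffice.
Round $t$ thus takes $\mathrm{poly}(n,t,L)$ time.
We have not optimized this polynomial; ellipsoid methods for expected variational inequalities~\cite{evi} depend only logarithmically on the accuracy.

\section{Lower bounds}\label{sec:lower}
\subsection{Tightness of the regret bounds}
\begin{theorem}\label{thm:lower}
Let $n\ge2$, $q\ge0$, and $m\ge0$ be integers, let $a>1$, and put $\kappa=(4a^2)^{2^q}$ and $T=(n-1)(q+m)$.
In the nonnegative setting, there are a random $c\in\Theta_\kappa$ and a random sequence $(X_t,x_t)_{t\le T}$ with $\E\Gamma_T\le5(n-1)\sqrt m$ such that every learner, possibly randomized, has
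\[
\E R_T^{c,\ln}\ge(n-1)\Bigl(q\ln\frac{2a}{a+1}+\max\Bigl\{0,\frac12\ln m-3\Bigr\}\Bigr).
\]
\end{theorem}
\begin{proof}
Let $b=4a^2$ and $c_n=1$.
We treat the coordinates $i<n$ one after another, using independent randomness.
Draw $J$ uniformly from $\{0,\dots,2^q-1\}$ and $\vartheta$ uniformly from $[1/3,2/3]$.
Set $c_i=b^J\vartheta/(1-\vartheta)\in[b^J/2,2b^J]$, so that $c\in\Theta_\kappa$.

The first $q$ rounds perform a binary search for $J$.
To test whether $J\le j$, present the segment between $e_i$ and $2ab^je_n$, and let the agent act optimally.
Given the past, each endpoint is optimal with probability $1/2$, and it beats the other by a factor of at least $a$.
The learner's ratio $\rho_{t,c}(\hat x_t)$ thus has mean at most $(1+1/a)/2$.
By Jensen's inequality, the expected regret of the round is at least $\ln(2a/(a+1))$.
These rounds reveal only $J$.

In each of the next $m$ rounds, let $\mu$ be the posterior mean of $\vartheta$, and present the segment of points
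\[
x(y)=\bigl(1+y(1-\mu)\bigr)b^{-J}e_i+(1-y\mu)e_n,\qquad y\in[-1,1].
\]
They are nonnegative, and $\ip{c,x(y)}=(1+y(\vartheta-\mu))/(1-\vartheta)$.
The denominator cancels in the ratio regret.
The agent chooses $y\in\{-1,1\}$ with probability $(1+y(\vartheta-\mu))/2$.
Given only the past, $y$ is uniform, so $\E\ln(1+y(\vartheta-\mu))$ equals the conditional mutual information of $\vartheta$ and $y$.
For the learner's choice $\hat y$, Jensen's inequality gives $\E\ln(1+\hat y(\vartheta-\mu))\le0$.
By the chain rule, the expected regret of these rounds is at least $I(\vartheta;y_1,\dots,y_m)\ge0$.

The variables $y_j+\mu_j-\vartheta$ are martingale differences of variance at most one.
The average of $y_j+\mu_j$ over $j\le k$ therefore estimates $\vartheta$ with mean squared error at most $1/k$, and so does the posterior mean.
Since the Gaussian maximizes entropy for a given variance,
\[
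I(\vartheta;y_1,\dots,y_m)\ge\ln\frac13-\frac12\ln\frac{2\pi e}{m}\ge\frac12\ln m-3 .
\]
Finally, the agent's relative suboptimality in a round is at most $2|\vartheta-\mu|$.
For $m\ge1$, its expected sum is at most $1/3+\sum_{k=1}^{m-1}2/\sqrt k\le5\sqrt m$.
\end{proof}

Given $\kappa\ge256$ and $\Gamma\ge0$, take $a=2$, $q=\lfloor\log_2\log_{16}\kappa\rfloor$, and $m=\lfloor\Gamma/(5n)\rfloor^2$.
The bound of Corollary~\ref{cor:nonneg} is concave in $\Gamma_T$, so it holds in expectation as well.
Over environments of any length with $\E\Gamma_T\le\Gamma$, the minimax expected ratio regret is therefore
\[
\Theta\bigl(n\ln(2+\Gamma/n)+n\ln\ln\kappa\bigr).
\]
Taking $q=0$ shows that the coefficient $(n-1)/2$ of $\ln T$ in Theorem~\ref{thm:T} is optimal.

\begin{remark}\label{rem:euclid}
The second phase also works in the Euclidean setting.
Let $c_n=1/2$ and $c_i=4\vartheta$, with $\vartheta$ uniform on $[-1/(8\sqrt n),1/(8\sqrt n)]$.
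Let $x(y)=y(e_i-8\mu e_n)/2$, so that $\ip{c,x(y)}=2y(\vartheta-\mu)$.
For $U(z)=\ln(1+z/2)$, the same argument gives $\E R_T^{c,U}\ge(n-1)(\frac12\ln(m/n)-3)$ with $\E\Delta_T\le10n\sqrt m$.
Hence Theorem~\ref{thm:ons} is tight for this $U$ once $\bar\Delta$ exceeds a constant multiple of $n^2$.

For the additive regret, take $n=2$ and multiply the agent's bias $\vartheta-\mu$ by $1/\sqrt T$.
If $v$ is the current posterior variance of $\vartheta$, a round contributes $2v/\sqrt T$ to the expected regret and lowers $v$ by $v^2/T$ in expectation.
The expected variance thus stays bounded away from zero, and $\E R_T^c=\Omega(\sqrt T)$.
\end{remark}

\subsection{Computational hardness}
The universal portfolio can be implemented in polynomial time~\cite{kv}.
We show that its analogue cannot, under the following assumption on Goldreich's generator~\cite{goldreich}, in the form used in~\cite{dv}.

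\begin{assumption}\label{ass:prg}
For every $s>1$, there are a constant $k$ and a predicate $P\colon\{0,1\}^k\to\{-1,1\}$ with the following property.
Draw $\sigma\in\{0,1\}^N$ and $N^s$ ordered $k$-tuples of distinct indices, uniformly and independently.
Given the tuples, no randomized polynomial-time algorithm distinguishes the labels $P(\sigma_{i_1},\dots,\sigma_{i_k})$ from independent uniform signs with advantage above $1/3$ for all large $N$.
\end{assumption}

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{ass:prg}, for all constants $a,\varepsilon>0$, no randomized learner running in $\mathrm{poly}(n,T)$ time guarantees $\E R_T^{c,\ln}=O(n^aT^{1-\varepsilon})$ for all $c\in[1,2]^n$ in the nonnegative setting.
This holds even if every $X_t$ is an explicitly given segment and the sequence $(X_t,x_t)$ is fixed in advance.
\end{theorem}
\begin{proof}
Suppose such a learner exists.
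Choose an integer $s>\max\{1,a/\varepsilon\}$, take $k$ and $P$ from the assumption, and put $T=N^s$ and $n=kN+2$.
The assumed regret is then $o(T)$.
Index the coordinates by $+$, $-$, and the pairs $(j,i)\in[k]\times[N]$.
For the $t$th tuple $(i_1,\dots,i_k)$, present the segment of points
\[
x(y)=\sum_{j=1}^k\frac{2^{j-1}}{2^k-1}e_{(j,i_j)}+\delta\frac{1+y}{2}e_++\delta\frac{1-y}{2}e_-,\qquad y\in[-1,1],
\]
where $\delta>0$ is a constant fixed below.
The learner recommends $x(\hat y_t)$, and we report $x_t=x(y_t)$, where $y_t$ is the $t$th label.
We accept if $\sum_ty_t\hat y_t\ge T/2$.
For uniform labels, Azuma's inequality bounds the acceptance probability by $e^{-T/8}$.

Now let the labels come from $\sigma$, and put $z_t=\sum_j2^{j-1}\sigma_{i_j}/(2^k-1)$.
This number takes $2^k$ possible values and determines $y_t$.
Let $\beta$ range over $\{1,\dots,2^k\}/2^k$.
The square matrix with entries $1/(1+\beta z)$ is a Cauchy matrix with rescaled rows, so it is invertible.
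Hence there are constants $\lambda_\beta$, depending only on $P$, with
\[
y_t=\sum_\beta\frac{\lambda_\beta}{1+\beta z_t}\qquad\text{for all }t .
\]
Let $\xi_\beta\in\{-1,1\}$ satisfy $\lambda_\beta=\xi_\beta|\lambda_\beta|$.
Define $c^\beta\in[1,2]^n$ by $c^\beta_{(j,i)}=1+\beta\sigma_i$ and $c^\beta_\pm=(3\pm\xi_\beta)/2$.
Then $\ip{c^\beta,x(y)}=1+\beta z_t+\delta(3+\xi_\beta y)/2$, and the mean value theorem gives
\[
\ln\frac{\ip{c^\beta,x(y_t)}}{\ip{c^\beta,x(\hat y_t)}}\ge\frac{\delta\,\xi_\beta(y_t-\hat y_t)}{2(1+\beta z_t)}-2\delta^2 .
\]
Multiply by $2|\lambda_\beta|/\delta$ and sum over $t$ and $\beta$:
\[
\sum_t(1-y_t\hat y_t)=\sum_ty_t(y_t-\hat y_t)\le\sum_\beta|\lambda_\beta|\Bigl(\frac2\delta R_T^{c^\beta,\ln}+4\delta T\Bigr).
\]
Fix a rational $\delta\le1/(80\sum_\beta|\lambda_\beta|)$.
For large $N$, the expectation of the right side is at most $T/10$.
The left side is nonnegative, so by Markov's inequality we accept with probability at least $4/5$.
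This contradicts Assumption~\ref{ass:prg}.
\end{proof}

There is no conflict with Theorem~\ref{thm:ons}.
Fitting the cube $[1,2]^n$ into a unit ball rescales the argument of the logarithm by a factor of order $\sqrt n$, which moves its singularity inside the unit disc.

\section{Conclusion and discussion}
On a logarithmic or strongly concave scale, a learner can compete with an arbitrary agent at a cost logarithmic in the agent's suboptimality.
We have determined the minimax ratio regret for nonnegative objectives, extended the upper bound to nonlinear objectives, and given a polynomial-time method under the Euclidean normalization.
Inverse optimization thus has counterparts of both the universal portfolio and ONS, and under Assumption~\ref{ass:prg} the first cannot be made efficient.

Several questions remain.
The efficient method takes time growing with $t$, and we do not know whether this can be avoided.
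For optimal agents in the Euclidean setting, its $O(n)$ bound is weaker than the known $O(\sqrt n)$, and we have not determined the optimal rate for $0<\Delta_T\ll n^2$.
Theorem~\ref{thm:hard} uses a suboptimal agent, so it leaves open whether the $\ln\ln\kappa$ dependence can be attained efficiently for optimal agents.
It would also be useful to obtain Corollary~\ref{cor:var} in polynomial time.

\end{document}
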